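\documentclass{amsart}
\usepackage{amsthm,amssymb}
\usepackage[left=2.5cm,right=2.5cm,top=2.5cm,bottom=3cm,a4paper]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title[Optimal rates for zeros of differences of monotone operators]{Strong convergence and optimal rates for Moudafi's algorithm for differences of monotone operators in Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For Moudafi's algorithm for zeros of a difference of maximally monotone operators, N. Pischke obtained a rate of metastability in finite dimensions and a rate of convergence under metric regularity, both for a uniformly continuous forward operator. We give an explicit rate of strong convergence in every Hilbert space, without continuity or regularity assumptions. Moreover, we weaken the condition $\sum\mu_n/\lambda_n<\infty$ on the parameters to $\sum\mu_n<\infty$, which we show to be necessary. For $\mu_n=(n+1)^{-p}$ and $\lambda_n=(n+1)^{-q}$, we determine the exact order of the worst-case error: it is $n^{1-p}\sqrt{\log n}$ throughout Moudafi's range $0<q<p-1$, and $n^{-2(p-1)^2/(2p-1)}$ for $q>p-1>0$.
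\end{abstract}
\maketitle

\section{Introduction}
Let $S,T$ be maximally monotone operators on a real Hilbert space $X$. The zeros of $T-S$ form the set
\[
\Gamma:=\{x\in X\mid Tx\cap Sx\neq\emptyset\},
\]
which for two subdifferentials is the set of critical points of a difference of convex functions. Write $J^T_\lambda=(\mathrm{Id}+\lambda T)^{-1}$ for the resolvent and $T_\lambda=(\mathrm{Id}-J^T_\lambda)/\lambda$ for the Yosida approximation. To approximate a point of $\Gamma$, Moudafi \cite{Mou} proposed the iteration
\begin{equation}\label{eq:alg}
x_{n+1}=J^S_{\mu_n}(x_n+\mu_nT_{\lambda_n}x_n)
\end{equation}
with $x_0\in X$ and $\mu_n,\lambda_n>0$, and proved the following.

\begin{theorem}[\cite{Mou}, as stated in \cite{Pis}]\label{thm:mou}
Suppose that $\dim X<\infty$, $\Gamma\neq\emptyset$, $\dom S\subseteq\dom T$ and that $T$ is bounded on bounded sets. If
\begin{enumerate}
\item $\lambda_n\to0$,
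\item $\sum_n\mu_n/\lambda_n<\infty$,
\item $\norm{x_{n+1}-x_n}/\mu_n\to0$,
\end{enumerate}
then $(x_n)$ converges to a point of $\Gamma$.
\end{theorem}

Extensions and related methods can be found in \cite{ALS,RAC}. The work closest to ours is that of Pischke \cite{Pis}, which is to our knowledge the strongest quantitative treatment of \eqref{eq:alg}. It is based on the analysis of quasi-Fej\'er monotone sequences from proof mining \cite{KLN,KLAN}. Its main result \cite[Theorem 2.12]{Pis} is a \emph{rate of metastability}, that is, a bound on $N$ in
\[
\forall k\in\NN\,\forall g\in\NN^\NN\,\exists N\,\forall i,j\in[N;N+g(N)]\left(\norm{x_i-x_j}\le\frac1{k+1}\right).
\]
It requires $d=\dim X<\infty$ and a modulus of uniform continuity for $T$, and the bound is a recursion whose depth is of order $(k+1)^d$. A rate of convergence is given in \cite[Theorem 3.6]{Pis}, where finite dimensionality is traded for a modulus of regularity.

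In this paper we show that a rate of convergence exists without any of these assumptions. If $M$ bounds the norms of the terms $T_{\lambda_n}x_n$, $b$ bounds $\norm{S_{\mu_0}x_0}$ and $\xi$ is a Cauchy rate for $\sum\mu_n$, then
\[
\Psi(k)=\xi\Big((k+1)\big(4b+6M\,\xi(6M(k+1))\big)\Big)
\]
is a Cauchy rate for $(x_n)$ in any Hilbert space (Theorem \ref{thm:main}). This strengthens both theorems of \cite{Pis} while using only a part of their data (Corollary \ref{cor:pis}). Condition (2) is weakened here to $\sum\mu_n<\infty$, and no further weakening is possible for bounded parameters (Proposition \ref{prop:nec}). If (2) is kept, the bound $M$ can be dropped instead, and we get a rate for arbitrary $S$ and $T$ (Theorem \ref{thm:arb}). Condition (3) is needed only to place the limit in $\Gamma$.

In the second part of the paper we ask for the best possible rate. For $\mu_n=(n+1)^{-p}$ and $\lambda_n=(n+1)^{-q}$ with $p>1$, we show in Theorem \ref{thm:opt} that the worst-case distance from $x_n$ to the limit, for $b=M=1$, has the exact order
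\[
n^{1-p}\sqrt{\log n}\quad\text{if }0<q<p-1,\qquad\qquad n^{-2(p-1)^2/(2p-1)}\quad\text{if }q>p-1.
\]
So condition (2), although unnecessary for convergence, marks a jump in the optimal exponent. On the boundary $q=p-1$, which lies outside the scope of \cite{Mou,Pis}, we prove only an upper bound.

Our starting point is classical: the speed of a proximal sequence is nonincreasing, so such a sequence has finite length when its steps are summable. Combining this monotonicity with firm nonexpansiveness, and comparing perturbed sequences with exact ones, are ideas going back to Br\'ezis and Lions \cite{BL} (see also the survey \cite{PS}). Our lower bounds use two devices familiar from worst-case analysis, namely skew linear operators \cite{GY} and the extension of prescribed data to monotone operators \cite{RTBG}.

\section{Perturbed proximal sequences, summable steps and rates of convergence}\label{sec:rates}
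We use the following standard facts on a maximally monotone operator $T$ (see \cite[Chapters 20 and 23]{BC}). Its resolvents are firmly nonexpansive and $T_\lambda$ is $\lambda^{-1}$-Lipschitz. For $x\in\dom T$, the element $T^\circ x$ of least norm in $Tx$ satisfies $\norm{T_\lambda x}\le\norm{T^\circ x}$ and $T_\lambda x\to T^\circ x$ as $\lambda\to0$. The graph of $T$ is \emph{demiclosed}: if $w_n\in Tz_n$, $z_n\to z$ and $w_n\rightharpoonup w$, then $w\in Tz$.

For a sequence generated by \eqref{eq:alg} we put
\[
y_n:=T_{\lambda_n}x_n,\quad v_n:=\frac{x_{n+1}-x_n}{\mu_n},\quad\rho_n:=\frac{\mu_n}{\lambda_n},\quad t_n:=\sum_{i\ge n}\mu_i,\quad s_n:=\Big(\sum_{i\ge n}\mu_i^2\Big)^{1/2}.
\]
Note that $\mu_n\le s_n\le t_n$. A \emph{Cauchy rate} for $\sum\mu_n$ is a function $\xi:\NN\to\NN$ with $t_{\xi(k)}\le1/(k+1)$ for all $k$. The equations defining $y_n$ and $x_{n+1}$ are equivalent to
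\begin{equation}\label{eq:incl}
y_n\in T(x_n-\lambda_ny_n),\qquad y_n-v_n\in Sx_{n+1},
\end{equation}
and nonexpansiveness of $J^S_{\mu_n}$ gives
\begin{equation}\label{eq:vS}
\norm{v_n+S_{\mu_n}x_n}\le\norm{y_n}.
\end{equation}

We first study exact proximal sequences. Let $\sum\mu_n<\infty$. The \emph{proximal sequence started in $z$ at time $k$} is given by $z_k=z$ and $z_{j+1}=J^S_{\mu_j}z_j$ for $j\ge k$. Its speeds are $\sigma_j:=\norm{z_j-z_{j+1}}/\mu_j$, and we consider their quadratic mean
\[
V_k(z):=\frac1{s_k}\Big(\sum_{j\ge k}\mu_j^2\sigma_j^2\Big)^{1/2}.
\]
This mean controls the later speeds, but is less sensitive to a perturbation of $z$ than $\sigma_k$ is.

\begin{lemma}\label{lem:V}
For all $k\in\NN$ and $z,z'\in X$:
\begin{enumerate}
\item $(\sigma_j)$ is nonincreasing and $V_{k+1}(J^S_{\mu_k}z)\le V_k(z)\le\norm{S_{\mu_k}z}$;
\item if $n>k$ and $s_k\ge\sqrt2s_n$, then $\sigma_n\le\sqrt2V_k(z)$;
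\item $|V_k(z)-V_k(z')|\le\norm{z-z'}/s_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) We have $a_j:=(z_j-z_{j+1})/\mu_j\in Sz_{j+1}$. Monotonicity gives $\langle a_j-a_{j+1},a_{j+1}\rangle\ge0$, so $\sigma_{j+1}\le\sigma_j$. Now $V_k(z)^2$ is a weighted mean of the $\sigma_j^2$, $j\ge k$. It is at most the largest term $\sigma_k^2=\norm{S_{\mu_k}z}^2$, and it does not increase when this term is removed.

(2) By (1), $s_k^2V_k(z)^2\ge(s_k^2-s_n^2)\sigma_n^2\ge s_k^2\sigma_n^2/2$.

(3) Let $(z_j')$ be started in $z'$ at time $k$. By firm nonexpansiveness,
\[
\norm{(z_j-z_{j+1})-(z'_j-z'_{j+1})}^2\le\norm{z_j-z_j'}^2-\norm{z_{j+1}-z'_{j+1}}^2.
\]
Sum over $j\ge k$ and use the triangle inequality in $\ell^2(X)$.
\end{proof}

\begin{lemma}\label{lem:pert}
Let $\sum\mu_n<\infty$, $\sum\norm{e_n}<\infty$, $x_{n+1}=J^S_{\mu_n}(x_n+e_n)$ and $b\ge\norm{S_{\mu_0}x_0}$. Then, for all $m\ge n$,
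\[
\norm{x_m-x_n}\le2bt_n+3\sum_{i=0}^\infty\norm{e_i}\min\Big\{1,\frac{t_n}{s_i}\Big\}.
\]
In particular, $(x_n)$ converges strongly.
\end{lemma}
\begin{proof}
Items (1) and (3) of Lemma \ref{lem:V} give, by induction on $k$,
\[
V_k(x_k+e_k)\le b+\sum_{i\le k}\norm{e_i}/s_i.
\]
Now let $k$ be the largest index with $s_k\ge\sqrt2t_n$, and let $(z_j)$ be started in $x_k+e_k$ at time $k$. If there is no such index, put $k=-1$ and let $(z_j)$ be started in $x_0$ at time $0$. In both cases $k<n$ and $z_{k+1}=x_{k+1}$, and Lemma \ref{lem:V} yields
\[
\norm{z_m-z_n}\le t_n\sigma_n\le\sqrt2\,t_n\Big(b+\sum_{i\le k}\norm{e_i}/s_i\Big).
\]
By nonexpansiveness, $\norm{x_j-z_j}\le\sum_{k<i<j}\norm{e_i}$ for $j>k$. Hence
\[
\norm{x_m-x_n}\le\sqrt2\,bt_n+\sqrt2\sum_{i\le k}\norm{e_i}\frac{t_n}{s_i}+2\sum_{i>k}\norm{e_i}.
\]
The estimate follows, as $t_n/s_i\le1$ for $i\le k$, $t_n/s_i>1/\sqrt2$ for $i>k$, and $2\sqrt2\le3$. Its right-hand side tends to $0$ by dominated convergence.
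\end{proof}

We now return to the sequence \eqref{eq:alg}.

\begin{theorem}\label{thm:main}
Let $S,T$ be maximally monotone operators on a real Hilbert space and let $\sum\mu_n<\infty$ with Cauchy rate $\xi$. Let $b,M\in\NN$ satisfy $\norm{S_{\mu_0}x_0}\le b$ and $\norm{y_n}\le M$ for all $n$. Then $(x_n)$ converges strongly to a point $x^*$, with
\begin{equation}\label{eq:main}
\norm{x_n-x^*}\le2bt_n+3M\sum_{i=0}^\infty\mu_i\min\Big\{1,\frac{t_n}{s_i}\Big\}.
\end{equation}
Moreover,
\[
\forall k\in\NN\,\forall i,j\ge\Psi_{b,M,\xi}(k)\left(\norm{x_i-x_j}\le\frac1{k+1}\right),
\]
where
\[
\Psi_{b,M,\xi}(k):=\xi\Big((k+1)\big(4b+6M\,\xi(6M(k+1))\big)\Big).
\]
If $\lambda_n\to0$ and $\liminf\norm{v_n}=0$, then $x^*\in\Gamma$.
\end{theorem}
\begin{proof}
Lemma \ref{lem:pert} with $e_n=\mu_ny_n$ gives convergence and \eqref{eq:main}. Since $\mu_i\le s_i$, it also gives
\[
\norm{x_m-x_n}\le(2b+3MN)t_n+3Mt_N
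\]
for all $m\ge n$ and all $N$. For $N=\xi(6M(k+1))$ and $n\ge\Psi_{b,M,\xi}(k)$, both summands are at most $1/(2k+2)$.

For the last claim, choose a subsequence along which $v_n\to0$ and $y_n\rightharpoonup y^*$. As $x_n-\lambda_ny_n\to x^*$, \eqref{eq:incl} and demiclosedness give $y^*\in Tx^*\cap Sx^*$.
\end{proof}

To compare this with \cite{Pis}, we recall the notions used there.

\begin{definition}[\cite{Pis}]
Let $L\ge\operatorname{diam}\{x_n\mid n\in\NN\}$ and $X_0:=\overline B(x_0;L)\cap\overline{\dom S}$. The set $\Gamma_k$ consists of those $x\in X_0$ for which there is a $y$ such that the numbers
\[
\big|\norm y-\norm{T^\circ x}\big|,\qquad\operatorname{dist}(y,Tx),\qquad\norm{x-J^S_{\mu_i}(x+\mu_iy)}\quad(i\le k)
\]
are all at most $1/(k+1)$. A function $\varpi:\NN\to\NN$ is a \emph{modulus of uniform continuity} for $T$ if, whenever $\norm{x-x'}\le1/(\varpi(k)+1)$, each point of $Tx$ is within $1/(k+1)$ of a point of $Tx'$.
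\end{definition}

\begin{corollary}\label{cor:pis}
Let $\dom S\subseteq\dom T$, let $M\in\NN$ bound $\norm{T^\circ x}$ on $X_0$, and let $\lambda_n\to0$. Let $\xi$ be a Cauchy rate for $\sum\mu_n<\infty$ and let $\phi$ satisfy
\[
\forall k,n\,\exists N\in[n;\phi(k,n)]\left(\norm{v_N}<\frac1{k+1}\right).
\]
Then $(x_n)$ converges strongly to a point of $\Gamma$, and $\norm{x_i-x_j}\le1/(k+1)$ for all
\[
i,j\ge\Psi'(k):=\phi(0,1)+\Psi_{M+1,M,\xi}(k).
\]
If $T$ has a modulus of uniform continuity $\varpi$, then also $x_n\in\Gamma_k$ for all $n\ge\Psi'(\max\{\varpi(k),2k+1\})$.
\end{corollary}
\begin{proof}
For $n\ge1$ we have $x_n\in X_0\cap\dom S$, so $\norm{y_n}\le\norm{T^\circ x_n}\le M$. Choose $N\in[1;\phi(0,1)]$ with $\norm{v_N}<1$. By \eqref{eq:vS}, $\norm{S_{\mu_N}x_N}\le M+1$. As $\xi$ is also a Cauchy rate for $\sum_n\mu_{N+n}$, Theorem \ref{thm:main} applied to $(x_{N+n})_n$ gives the first claim.

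Given $\varpi$, the inequality $\norm{x-x'}\le1/(\varpi(k)+1)$ implies $|\norm{T^\circ x}-\norm{T^\circ x'}|\le1/(k+1)$. The weak cluster point $y^*\in Tx^*\cap Sx^*$ found above thus satisfies $\norm{y^*}\le\lim\norm{T^\circ x_n}=\norm{T^\circ x^*}$, so $y^*=T^\circ x^*$. Further, $x^*=J^S_{\mu_i}(x^*+\mu_iy^*)$ gives $\norm{x_n-J^S_{\mu_i}(x_n+\mu_iy^*)}\le2\norm{x_n-x^*}$ for all $i$. Hence $y^*$ witnesses $x_n\in\Gamma_k$ for the stated $n$.
\end{proof}

So both conclusions of \cite[Theorem 2.12]{Pis} hold from an explicit index onwards, and the modulus of regularity in \cite[Theorem 3.6]{Pis} is not needed for a rate of convergence.

Next we remove the bound $M$ under Moudafi's condition (2). We need a standard comparison of Yosida approximations (cf.\ \cite[Chapter II]{Bre}).

\begin{lemma}\label{lem:yos}
Let $0<\nu\le\lambda$, $x\in X$, $a=T_\lambda x$ and $a'=T_\nu x$. Then
\[
\norm a\le\norm{a'},\qquad\norm{a'-a}^2\le\log(\lambda/\nu)\big(\norm{a'}^2-\norm a^2\big),\qquad\nu\norm{a'}\le\lambda\norm a.
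\]
\end{lemma}
\begin{proof}
We may assume $\nu<\lambda$. As $a\in T(x-\lambda a)$ and $a'\in T(x-\nu a')$,
\[
0\le2\langle a'-a,\lambda a-\nu a'\rangle=(\lambda-\nu)(\norm{a'}^2-\norm a^2)-(\lambda+\nu)\norm{a'-a}^2.
\]
Since $\frac{\lambda-\nu}{\lambda+\nu}\le\log(\lambda/\nu)$, the first two claims follow. The Cauchy--Schwarz inequality also gives $(\norm{a'}-\norm a)(\lambda\norm a-\nu\norm{a'})\ge0$. This proves the third claim unless $\norm{a'}=\norm a$, in which case it is trivial.
\end{proof}

\begin{theorem}\label{thm:arb}
Let $S,T$ be arbitrary maximally monotone operators on a real Hilbert space. Let $\sum\rho_n\le A$, $\sup\lambda_n\le B$, $\norm{S_{\mu_0}x_0}\le b$ and $\norm{x_0-J^T_Bx_0}\le c$. Then $(x_n)$ converges strongly to a point $x^*$, with
\[
\norm{x_n-x^*}\le2bt_n+3e^A(c+ABb)\sum_{i=0}^\infty\rho_i\min\Big\{1,\frac{t_n}{s_i}\Big\}.
\]
If $\lambda_n\to0$, $v_n\to0$ and $x^*\in\dom T$, then $T^\circ x^*\in Sx^*$, and so $x^*\in\Gamma$.
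\end{theorem}
\begin{proof}
We have $t_0\le AB$. Put $r_n:=c+\norm{x_n-x_0}$. Lemma \ref{lem:yos} gives $\lambda_n\norm{y_n}\le B\norm{T_Bx_n}\le r_n$, so $\mu_n\norm{y_n}\le\rho_nr_n$. The proximal sequence started in $x_0$ at time $0$ has length at most $bt_0$. Comparing $(x_n)$ with it, we get
\[
r_n\le c+ABb+\sum_{i<n}\rho_ir_i.
\]
By induction, $r_n\le(c+ABb)\prod_{i<n}(1+\rho_i)\le e^A(c+ABb)$, and Lemma \ref{lem:pert} gives the first claim.

If $\lambda_n\to0$, the set $I$ of all $N$ with $\lambda_i\le\lambda_N$ for every $i\ge N$ is infinite. Let $N\in I$, $z:=x_{N+1}$ and $w:=y_N-v_N\in Sz$. For $i>N$, Lemma \ref{lem:yos} gives
\[
\lambda_i\norm{y_i}\le\lambda_N\norm{T_{\lambda_N}x_i}\le\lambda_N\norm{y_N}+\mu_N\norm{v_N}+\norm{x_i-z}.
\]
As $z=J^S_{\mu_i}(z+\mu_iw)$, $\mu_i\le\rho_i\lambda_N$ and $\mu_N\le A\lambda_N$, we obtain
\[
\norm{x_{i+1}-z}\le\norm{x_i-z}+\mu_i\norm{y_i}+\mu_i\norm w\le(1+\rho_i)\norm{x_i-z}+\rho_i\lambda_N\big(2\norm{y_N}+(1+A)\norm{v_N}\big).
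\]
Iterating this from $i=N+1$ yields
\[
\norm{y_N-T_{\lambda_N}x^*}\le\frac{\norm{x_N-x^*}}{\lambda_N}\le\rho_N\norm{v_N}+e^A\big(2\norm{y_N}+(1+A)\norm{v_N}\big)\sum_{i>N}\rho_i.
\]
The right-hand side is $o(1)(1+\norm{y_N})$ as $N\to\infty$ in $I$, while $T_{\lambda_N}x^*\to T^\circ x^*$. So $(y_N)_{N\in I}$ is bounded, and hence converges to $T^\circ x^*$. Now $T^\circ x^*\in Sx^*$ by \eqref{eq:incl}.
\end{proof}

Two comments on the hypotheses are in order.
\begin{enumerate}
\item The condition $x^*\in\dom T$ is clearly necessary for $x^*\in\Gamma$. By demiclosedness, it holds if $\dom S\subseteq\dom T$ and $T$ is bounded on bounded sets. Thus Theorem \ref{thm:mou} is true in every Hilbert space, with strong convergence and without assuming $\Gamma\ne\emptyset$.
\item The condition on $(v_n)$, which is also present in \cite{Mou,Pis}, is a real restriction and cannot be omitted. For $S=\mathrm{Id}$, $T=0$ and $x_0\ne0$, the limit $x_0\prod(1+\mu_n)^{-1}$ is not in $\Gamma=\{0\}$.
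\end{enumerate}
Finally, summability of the steps is necessary in Corollary \ref{cor:pis}, already in the plane.

\begin{proposition}\label{prop:nec}
Let $(\mu_n)$ and $(\lambda_n)$ be bounded with $\sum\mu_n=\infty$. There are continuous monotone maps $S,T:\RR^2\to\RR^2$, with $T$ bounded and nonexpansive and $\Gamma\ne\emptyset$, and a point $x_0$ such that $(x_n)$ is bounded and $v_n\to0$, but $(x_n)$ does not converge.
\end{proposition}
\begin{proof}
Identify $\RR^2$ with $\mathbb C$ and put $R:=1+\sup\lambda_n$ and $\kappa:=R^{-1/2}$. Let $T$ be the projection onto the closed unit disc, so $T_{\lambda_n}x=x/|x|$ for $|x|\ge R$. Put $Sx:=Tx$ for $|x|\le R$ and
\[
Sx:=(1+h^3-\mathrm i\kappa h^2)\frac x{|x|}\qquad\text{for }|x|=r=R+h,\ h>0.
\]
For $r>R$, the symmetric part of the Jacobian of $S$ in the polar frame has diagonal entries $3h^2$ and $(1+h^3)/r$ and off-diagonal entry $-\kappa h(1-h/(2r))$. It is positive semidefinite because $3R(1+h^3)\ge R+h$. Splitting segments at the circle $|x|=R$, we see that the continuous map $S$ is monotone, hence maximally monotone. Also $\Gamma=\overline B(0;R)$.

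Let $x_0=R+1$ and write $x_n=(R+h_n)e^{\mathrm i\vartheta_n}$. If $h_n>0$, then $|x_{n+1}+\mu_nSx_{n+1}|=R+\mu_n+h_n$ forces $h:=h_{n+1}>0$, and
\[
(a-\mathrm i\kappa\mu_nh^2)e^{\mathrm i\vartheta_{n+1}}=(R+\mu_n+h_n)e^{\mathrm i\vartheta_n},\qquad a:=R+\mu_n+h+\mu_nh^3.
\]
The modulus of the left-hand side lies between $a$ and $a+\mu_n^2h^4/(2a)$. Therefore $0<h_{n+1}<h_n\le1$ and
\[
\mu_nh_{n+1}^3\le h_n-h_{n+1}\le2\mu_nh_{n+1}^3
\]
for all $n$. In particular $h_n\to0$. We may take $\vartheta_{n+1}-\vartheta_n=\arctan(\kappa\mu_nh^2/a)\le h_{n+1}^2$, which tends to $0$. Hence $v_n=y_n-Sx_{n+1}\to0$. As $a$ is bounded independently of $n$, there is a $c>0$ with
\[
\vartheta_{n+1}-\vartheta_n\ge2c\mu_nh_{n+1}^2\ge c\,\frac{h_n-h_{n+1}}{h_{n+1}}\ge c\log\frac{h_n}{h_{n+1}}.
\]
So $\vartheta_n\to\infty$, and every point of the circle $|x|=R$ is a cluster point of $(x_n)$.
\end{proof}

\section{Monotone parameters and optimal rates of convergence}

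\subsection{A general upper bound}
If $(\lambda_n)$ is monotone, Lemma \ref{lem:yos} limits the variation of $(y_n)$, and with it the speed of the iteration.

\begin{theorem}\label{thm:mono}
Let $(\lambda_n)$ be nonincreasing, put $w_n:=1+\sqrt{\log(\lambda_0/\lambda_n)}$ and suppose that $\sum\rho_nw_n\le A$. Let $\norm{S_{\mu_0}x_0}\le b$ and $\norm{y_n}\le M$ for all $n$. Then $(x_n)$ has finite length and, with $K:=e^A(b+M+MAe^A)$,
\[
\norm{v_n}\le Kw_n,\qquad\norm{x_n-x^*}\le K\sum_{i\ge n}\mu_iw_i.
\]
\end{theorem}
\begin{proof}
Put $\tilde y_n:=T_{\lambda_n}x_{n+1}$ and $d_n:=\norm{y_{n+1}-\tilde y_n}$. Then $\norm{\tilde y_n-y_n}\le\rho_n\norm{v_n}$ and $\norm{\tilde y_n}\le\norm{y_{n+1}}\le M$. Monotonicity of $S$ and \eqref{eq:incl} give $\norm{v_{n+1}}^2\le\langle v_n+y_{n+1}-y_n,v_{n+1}\rangle$. Thus $\norm{v_{n+1}}\le(1+\rho_n)\norm{v_n}+d_n$, and so
\[
\norm{v_n}\le e^A\Big(\norm{v_0}+\sum_{i<n}d_i\Big).
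\]
Define $G_n\ge0$ by $G_n^2:=(b+M)^2+2M\sum_{i<n}\rho_i\norm{v_i}$. Then $\norm{v_0}\le G_n$ by \eqref{eq:vS}, and
\[
\sum_{i<n}\big(\norm{y_{i+1}}^2-\norm{\tilde y_i}^2\big)=\norm{y_n}^2-\norm{y_0}^2+\sum_{i<n}\big(\norm{y_i}^2-\norm{\tilde y_i}^2\big)\le G_n^2.
\]
Lemma \ref{lem:yos} and the Cauchy--Schwarz inequality now give $\sum_{i<n}d_i\le G_n\sqrt{\log(\lambda_0/\lambda_n)}$. Hence $\norm{v_n}\le e^Aw_nG_n$, and
\[
G_{n+1}^2\le G_n^2+2Me^A\rho_nw_nG_n\le(G_n+Me^A\rho_nw_n)^2.
\]
Therefore $G_n\le b+M+MAe^A$ and $\norm{v_n}\le Kw_n$. The remaining claims follow by summation, since $\sum\mu_iw_i\le\lambda_0A$.
\end{proof}

\subsection{Operators with a prescribed orbit}
We want our lower bounds to hold for operators as well behaved as those in \cite{Mou,Pis}.

\begin{definition}
An instance $(X,S,T,x_0)$ is \emph{normalized} if $\norm{S_{\mu_0}x_0}\le1$ and $\norm{y_i}\le1$ for all $i$. It is \emph{tame} if, in addition, $\dim X<\infty$, $T$ is a Lipschitz map from $X$ into $\overline B(0;1)$, and $(x_i)$ has diameter at most $1$ and is eventually equal to a point of $\Gamma$.
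\end{definition}

\begin{lemma}\label{lem:interp}
Let $\lambda_i\to0$. Let $(x_i)$ and $(y_i)$ be any eventually constant sequences in a Hilbert space with $x_1=x_0$, $\norm{x_i}\le1$ and $\norm{y_i}<10$. Suppose that, for some $\eta>0$, the sets
\[
\mathcal S:=\Big\{\Big(x_{i+1},y_i-\frac{x_{i+1}-x_i}{\mu_i}\Big)\ \Big|\ i\in\NN\Big\},\qquad\mathcal T:=\{(x_i-(\lambda_i+\eta)y_i,y_i)\mid i\in\NN\}
\]
are monotone. Then $(x_i/10)$ is the sequence \eqref{eq:alg} of a tame instance.
\end{lemma}
\begin{proof}
Divide all vectors by $10$, which preserves monotonicity, and let $X$ be their finite dimensional span. Let $S$ and $G$ be maximally monotone extensions in $X$ of $\mathcal S$ and $\mathcal T^{-1}$. Let $Q$ be the normal cone operator of $\overline B(0;1)$. As $y_0\in\dom G\cap\operatorname{int}\dom Q$, the sum $G+Q$ is maximally monotone by Rockafellar's sum theorem \cite[Chapter 25]{BC}. So $T:=(G+Q+\eta\,\mathrm{Id})^{-1}$ is an everywhere defined, monotone, $\eta^{-1}$-Lipschitz map into $\overline B(0;1)$. By construction, \eqref{eq:incl} holds. From $v_0=0$ and \eqref{eq:vS} we get $\norm{S_{\mu_0}x_0}\le1$. Letting $i\to\infty$ in \eqref{eq:incl} shows that the final value of $(x_i)$ is in $\Gamma$.
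\end{proof}

\subsection{An application to polynomial parameters}
From now on, let
\[
\mu_i=(i+1)^{-p},\qquad\lambda_i=(i+1)^{-q},\qquad p>1,\ q>0.
\]
The symbols $\lesssim$ and $\asymp$ hide positive constants depending only on $p$ and $q$. Fix $n$, sufficiently large in terms of $p$ and $q$, and put
\[
m:=2n,\qquad\omega:=\Big(4\sum_{i=n}^{m-1}\mu_i\Big)^{-1},\qquad N:=\min\{i\mid\omega^2s_i^2\le1/3\}.
\]
As $s_i\asymp(i+1)^{1/2-p}$, we have
\begin{equation}\label{eq:scales}
n^{p-1}/4\le\omega\lesssim n^{p-1},\qquad N\asymp n^{(2p-2)/(2p-1)}.
\end{equation}
In particular, we may assume $1\le N\le n/3$ and $\omega\ge1$.

Let $D$ be differentiation in $L^2(\RR)$, a skew and hence monotone operator. Both lower bounds are built from the proximal sequence of $\omega D$ started in a Gaussian:
\[
u_N(s):=\pi^{-1/4}e^{-s^2/2},\qquad u_{i+1}(s):=\int_0^\infty e^{-r}u_i(s-\omega\mu_ir)\,dr\quad(i\ge N).
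\]
These are positive Schwartz functions, and integration by parts gives
\begin{equation}\label{eq:u}
u_i-u_{i+1}=\omega\mu_iDu_{i+1}.
\end{equation}

\begin{lemma}\label{lem:u}
The functions $u_i$ have the following properties.
\begin{enumerate}
\item $\norm{u_i}\le1$ and $\int u_i\le2$ for $i\ge N$, and $\sum_{i=N}^{n-1}\omega\mu_iu_{i+1}\le2$ pointwise.
\item For $r\in\{0,1\}$ and $n\le i\le m$, we have $\norm{D^ru_n}\ge1/2$ and $\norm{D^ru_i-D^ru_n}\le1/4$.
\item For $N\le j\le m$, we have $\langle u_m,Du_j\rangle\le0$ and $\langle u_m,u_j\rangle\le\norm{u_m}^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:u} and skewness,
\[
\norm{D^ru_i}^2-\norm{D^ru_{i+1}}^2=\omega^2\mu_i^2\norm{D^{r+1}u_{i+1}}^2.
\]
So $\norm{D^ru_i}^2$ is nonincreasing in $i$. Its initial values for $r=0,1,2$ are $1,\frac12,\frac34$.

(1) The recursion preserves the integral $\sqrt2\pi^{1/4}\le2$. By \eqref{eq:u}, the value of the sum at $s$ is $\int_{-\infty}^s(u_N-u_n)\le2$.

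(2) Summing the identity above gives $\norm{u_n}^2\ge1-\frac13\cdot\frac12$ and $\norm{Du_n}^2\ge\frac12-\frac13\cdot\frac34=\frac14$. By \eqref{eq:u}, $\norm{D^ru_i-D^ru_n}\le\sum_{k=n}^{m-1}\omega\mu_k=1/4$.

(3) Convolutions of log-concave functions are log-concave \cite{Pre}. So $u_j$ is log-concave, and so is the even function $\gamma(z):=\int u_j(s)u_j(s+z)\,ds$. Hence $\langle u_j(\cdot-z),Du_j\rangle=\gamma'(z)\le0$ for $z\ge0$. Since $u_m$ is an average of translates $u_j(\cdot-z)$ with $z\ge0$, the first claim follows. By \eqref{eq:u}, it implies that $\langle u_m,u_j\rangle$ is nondecreasing in $j\in[N;m]$, which gives the second.
\end{proof}

In both constructions we apply Lemma \ref{lem:interp} in $L^2(\RR)\oplus\RR$ to sequences
\[
x_i=(g_i,0),\qquad y_i=(f_i,r_i)
\]
which are constant for $i\ge m$ and satisfy
\begin{equation}\label{eq:graph}
f_i-\frac{g_{i+1}-g_i}{\mu_i}=\omega Dg_{i+1}\qquad\text{and}\qquad\langle g_m-g_{i+1},f_m-\omega Dg_{i+1}\rangle\ge0\qquad(i<m).
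\end{equation}
Since $\omega D$ is monotone and the second components of the $x_i$ vanish, \eqref{eq:graph} implies that $\mathcal S$ is monotone. In the first construction, the decrease of $\lambda_i$ is used to accelerate the orbit.

\begin{lemma}\label{lem:low1}
There is a tame instance with $\norm{x_n-x^*}\gtrsim n^{1-p}\sqrt{\log n}$.
\end{lemma}
\begin{proof}
Let $\ell:=\log(\lambda_N/\lambda_n)$. By \eqref{eq:scales}, $\ell\asymp\log n$, so we may assume $\ell\ge1$. Put $h_i:=0$ for $i\le N$, $h_i:=\log(\lambda_N/\lambda_i)$ for $N\le i\le n$, and $h_i:=\ell$ for $i\ge n$. With $\kappa:=(1+16q)^{-1/2}$ and $a_i:=\kappa h_i/\sqrt\ell$, define
\[
g_i:=\sum_{N\le k<\min\{i,m\}}\mu_ka_ku_{k+1},\qquad f_i:=\sum_{N\le k<i}(a_{k+1}-a_k)u_{k+1},\qquad r_i:=8+\frac{h_i}\ell.
\]
Both $g_i$ and $f_i$ are nonnegative and pointwise nondecreasing in $i$. For $N\le i<m$, \eqref{eq:u} and summation by parts give
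\[
\omega Dg_{i+1}=\sum_{k=N}^ia_k(u_k-u_{k+1})=f_i-a_iu_{i+1}.
\]
This is the equality in \eqref{eq:graph}, which is trivial for $i<N$. The inequality in \eqref{eq:graph} holds because $g_m-g_{i+1}$ and $f_m-f_i+(g_{i+1}-g_i)/\mu_i$ are nonnegative functions.

We show that $\mathcal T$ is monotone for $\eta:=\lambda_n$. Let $i<j$, $h:=h_j-h_i$ and $\Delta:=h\min\{h,1\}/\ell$. For $N\le k<n$, \eqref{eq:scales} gives $h_{k+1}-h_k\le q/(k+1)\le4q\omega\mu_k$. So Lemma \ref{lem:u}(1) yields
\[
\norm{f_j-f_i}\le\frac{\kappa h}{\sqrt\ell},\qquad\norm{f_j-f_i}_{L^1}\le\frac{2\kappa h}{\sqrt\ell},\qquad\norm{f_j-f_i}_{L^\infty}\le\frac{8q\kappa}{\sqrt\ell}.
\]
Thus $\norm{f_j-f_i}^2\le\kappa^2\min\{h^2,16qh\}/\ell\le\Delta$. Also $(r_j-r_i)^2=h^2/\ell^2\le\Delta$. Using positivity once more, we have
\[
\norm{y_j-y_i}^2\le2\Delta,\qquad\langle y_i,y_j-y_i\rangle\ge8h/\ell,\qquad\langle x_j-x_i,y_j-y_i\rangle\ge0.
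\]
Moreover, $\lambda_i-\lambda_j\ge\lambda_i(1-e^{-h})\ge\lambda_i\min\{h,1\}/2$. The monotonicity product of the $i$-th and $j$-th elements of $\mathcal T$ is therefore
\[
\langle x_j-x_i,y_j-y_i\rangle+(\lambda_i-\lambda_j)\langle y_i,y_j-y_i\rangle-(\lambda_j+\eta)\norm{y_j-y_i}^2\ge(4\lambda_i-2\lambda_j-2\eta)\Delta.
\]
This is nonnegative, since $\eta\le\lambda_i$ if $i<n$ and $\Delta=0$ otherwise.

Finally, $x_1=x_0=0$, $\norm{g_i}\le\sqrt\ell\,t_N\le1$ for large $n$, and $\norm{y_i}\le\norm{y_0}+\sqrt2<10$. So Lemma \ref{lem:interp} applies. By Lemma \ref{lem:u}(2),
\[
\norm{g_m-g_n}=\kappa\sqrt\ell\,\Big\|\sum_{k=n}^{m-1}\mu_ku_{k+1}\Big\|\ge\frac{\kappa\sqrt\ell}{4\omega}\Big(\frac12-\frac14\Big)\gtrsim n^{1-p}\sqrt{\log n}.\qedhere
\]
\end{proof}

In the second construction, the forward step amplifies a tiny initial displacement and then pushes the orbit outwards with a force of norm one.

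\begin{lemma}\label{lem:low2}
If $q>p-1$, there is a tame instance with $\norm{x_n-x^*}\gtrsim n^{-2(p-1)^2/(2p-1)}$.
\end{lemma}
\begin{proof}
Put
\[
\eta:=\lambda_N,\qquad\lambda_i':=\lambda_i+\eta,\qquad\delta:=\frac{\lambda_{N-1}-\lambda_N}{4\lambda_N}\asymp\frac1N,\qquad\alpha:=\frac{\lambda_N\delta^2}{4\omega}.
\]
Let $g_i:=c_iu_i$ for $N\le i\le m$, where
\[
c_N:=\alpha,\qquad c_{i+1}:=c_i\Big(1+\frac{\mu_i}{\max\{\lambda_i',\norm{g_i}\}}\Big),
\]
and let $g_i:=g_N$ for $i<N$ and $g_i:=g_m$ for $i>m$. Define
\[
(f_i,r_i):=(\omega Dg_N,1)\quad(i<N),\qquad(f_i,r_i):=\Big(\frac{g_i}{\max\{\lambda_i',\norm{g_i}\}},1+\delta\Big)\quad(i\ge N).
\]
For $N\le i<m$, \eqref{eq:u} gives $g_{i+1}+\omega\mu_iDg_{i+1}=c_{i+1}u_i=g_i+\mu_if_i$. This is the equality in \eqref{eq:graph}, which holds by definition for $i<N$. It also gives $\norm{g_{i+1}}\le\norm{g_i}+\mu_i$. For large $n$ we thus have $\norm{g_i}\le\alpha+t_N\le1$, as well as $\omega\alpha\le1$ and $\norm{y_i}<10$. Clearly $x_1=x_0$.

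\emph{Growth of $(c_i)$.} The sequence $(c_i)$ increases and $\norm{g_i}\le c_i$. If $c_{2N}<2\lambda_N$, then all the maxima for $N\le i<2N$ are at most $2\lambda_N$, so
\[
c_{2N}\ge\alpha\Big(1+\frac{\mu_{2N}}{2\lambda_N}\Big)^N.
\]
The logarithm of the last factor is $\gtrsim N^{\min\{1,q-p+1\}}$, whereas $\log(1/\alpha)\lesssim\log N$. For large $n$, this contradicts $c_{2N}<2\lambda_N$. Hence, for $2N\le i<m$, we have $\max\{\lambda_i',\norm{g_i}\}\le c_i$ and so $c_{i+1}\ge c_i+\mu_i$. It follows that
\begin{equation}\label{eq:cm}
c_m\ge N\mu_{3N}\gtrsim N^{1-p}.
\end{equation}
As $q>p-1$ and $\norm{u_m}\ge1/4$, this gives $\norm{g_m}\ge2\lambda_N$ for large $n$. Thus $f_i=u_m/\norm{u_m}$ for all $i\ge m$.

\emph{Monotonicity of $\mathcal S$.} For $N\le j\le m$, skewness and Lemma \ref{lem:u}(3) give
\[
\langle g_m-g_j,f_m-\omega Dg_j\rangle=\frac{c_m\norm{u_m}^2-c_j\langle u_m,u_j\rangle}{\norm{u_m}}-\omega c_mc_j\langle u_m,Du_j\rangle\ge0.
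\]
This proves the inequality in \eqref{eq:graph}.

\emph{Monotonicity of $\mathcal T$.} Put $P_i:=g_i-\lambda_i'f_i$. For $j\ge N$, $f_j$ is a subgradient of the norm at $P_j$, and $r_j$ is constant. This settles pairs of indices $\ge N$. For pairs of indices $<N$, the $y_i$ agree. Now let $i<N\le j$. We have $\langle P_j,f_j\rangle\ge0$, $\norm{P_j},\norm{f_j}\le1$, $\norm{f_i}\le\omega\alpha\le1$ and $\norm{P_i}\le3\omega\alpha$. So the first components contribute
\[
\langle P_j-P_i,f_j-f_i\rangle\ge-7\omega\alpha=-\tfrac74\lambda_N\delta^2
\]
to the monotonicity product. The second components contribute
\[
(\lambda_i'-\lambda_j'(1+\delta))\delta\ge(\lambda_{N-1}-\lambda_N-2\lambda_N\delta)\delta=2\lambda_N\delta^2,
\]
and the sum is positive.

So Lemma \ref{lem:interp} applies. By skewness, \eqref{eq:u} and Lemma \ref{lem:u}(2),
\[
\langle g_n-g_m,Du_n\rangle=c_m\langle u_n-u_m,Du_n\rangle=c_m\sum_{i=n}^{m-1}\omega\mu_i\langle Du_{i+1},Du_n\rangle\ge\frac{c_m}{16}\norm{Du_n}.
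\]
Hence $\norm{g_n-g_m}\ge c_m/16$, and \eqref{eq:cm} and \eqref{eq:scales} finish the proof.
\end{proof}

\begin{theorem}\label{thm:opt}
Let $\mu_i=(i+1)^{-p}$ and $\lambda_i=(i+1)^{-q}$ with $p>1$ and $q>0$. Let $E_n$ be the supremum of $\norm{x_n-x^*}$ over all normalized instances in real Hilbert spaces. Then, as $n\to\infty$,
\[
E_n\asymp\begin{cases}n^{1-p}\sqrt{\log n}&\text{if }q<p-1,\\ n^{-2(p-1)^2/(2p-1)}&\text{if }q>p-1.\end{cases}
\]
The same holds for the supremum over tame instances. The upper bound $E_n\lesssim n^{-2(p-1)^2/(2p-1)}$ is also valid for $q=p-1$.
\end{theorem}
\begin{proof}
The lower bounds are Lemmas \ref{lem:low1} and \ref{lem:low2}. If $q<p-1$, then $w_i\asymp\sqrt{\log(i+2)}$ and $\sum\rho_iw_i<\infty$, so Theorem \ref{thm:mono} gives $E_n\lesssim n^{1-p}\sqrt{\log n}$. For any $q$, split the sum in \eqref{eq:main} at $N$. As $\mu_i/s_i\asymp(i+1)^{-1/2}$, we get
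\[
E_n\lesssim t_n\sqrt N+t_N\asymp n^{1-p}\sqrt N+N^{1-p}.
\]
By \eqref{eq:scales}, both terms have the order $n^{-2(p-1)^2/(2p-1)}$.
\end{proof}

\begin{remark}
For $q<p-1$, tame instances satisfy all hypotheses of Theorem \ref{thm:mou} and of \cite[Theorem 2.12]{Pis}. The factor $\sqrt{\log n}$ is therefore already present in their setting. As usual in worst-case analysis, the instance depends on $n$. Thus Theorem \ref{thm:opt} expresses optimality among bounds which, like ours, do not depend on the dimension, on a modulus of continuity of $T$, or on a modulus for condition (3).
\end{remark}

\end{document}
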